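# Codes Correcting a Single Adjacent Transposition Can Exceed Half the Packing Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the largest size $M_q^\star(n;1)$ of a $q$-ary code of length $n$ that corrects one adjacent transposition, for fixed $q$ and $n\to\infty$. The best known constructions attain one half of the packing bound $\frac{q}{q-1}\frac{q^n}{n}$ of Kovačević, Kiah and Goyal. We first show that they are not asymptotically optimal over any alphabet: there is a very small absolute constant $\delta>0$ such that
$$M_q^\star(n;1)\geqslant(1-o(1))\,\frac{q}{2(q-1-\delta)}\,\frac{q^n}{n}$$
for every fixed $q\geqslant2$. In particular, binary codes correcting one bit-shift can be larger than $2^n/n$ by a constant factor. We then prove that no such gain is possible for binary codes defined by an additive checksum with a fixed window, over any finite abelian group. This class contains all binary linear codes and the lattice constructions, and its optimal size is $(1+o(1))2^n/n$.

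**Keywords:** error correction · adjacent transposition · bit-shift · Kendall tau distance · packing bound · checksum

**MSC 2020:** 94B25, 94B50, 94B65

## 1 Introduction and preliminaries

Neighboring symbols trade places when a peak drifts in magnetic recording [3], when two charge levels cross in a flash memory [5], and in models of DNA storage [4]. Kovačević, Kiah and Goyal [1] recently bounded the size of $q$-ary codes correcting such errors in several regimes. In this paper we consider the basic case of a single error. The known upper and lower bounds differ here by a factor of two, and we show that the lower one is not tight.

The rest of this section describes the model, restates it in terms of integer paths, and reviews earlier work. We then study colorings of paths (Section 2). A segment containing unusually few ones lets us save a few colors, and a recursive construction turns this saving into a fixed proportion at arbitrarily large lengths. The two main results follow in Section 3. The first is an improved lower bound for every fixed alphabet (Theorem 1). The second shows that binary checksum codes with a fixed window cannot achieve this improvement (Theorem 2). Section 4 lists what remains open.

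### 1.1 Model description and basic definitions

Let $\mathbb Z_q=\{0,\dots,q-1\}$, where $q\geqslant2$. A *transposition* exchanges two consecutive symbols of a string. As in [1], $B(\boldsymbol x;1)$ consists of $\boldsymbol x\in\mathbb Z_q^n$ and the strings obtained from it by one transposition. Note that $\boldsymbol z\in B(\boldsymbol x;1)$ if and only if $\boldsymbol x\in B(\boldsymbol z;1)$.

A code $\mathcal C\subseteq\mathbb Z_q^n$ *corrects one transposition* if the sets $B(\boldsymbol x;1)$, $\boldsymbol x\in\mathcal C$, are pairwise disjoint. The largest size of such a code is $M_q^\star(n;1)$. With only one error, the disjoint and successive models of [1] coincide.

Transpositions preserve the *composition* of a string, that is, the number of occurrences of each symbol. Codewords can therefore be chosen separately for each composition.

### 1.2 Transpositions vs. unit steps

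A *path* of length $L$ is a vector $\boldsymbol u\in\mathbb Z^L$ whose *increments* $u_{i+1}-u_i$ all belong to $\{0,1\}$. The first coordinate is an arbitrary integer. We write $\mathcal P_L$ for the set of these paths. Two integer vectors are *adjacent* if they differ in exactly one coordinate, and by exactly one.

A binary string determines the path of its *prefix weights* $s_i=x_1+\dots+x_i$, where the sums are taken in $\mathbb Z$. For $\boldsymbol x\in\mathbb Z_q^n$, let $\boldsymbol s(\boldsymbol x)$ be the path of prefix weights of the subsequence formed by the symbols $0$ and $1$. Let $\boldsymbol v(\boldsymbol x)$ have one coordinate $v_{a,i}$ for the $i$th occurrence of each symbol $a\geqslant2$, equal to the number of smaller symbols to its left.

**Proposition 1.** *On strings of a fixed composition, the map $\boldsymbol x\mapsto(\boldsymbol s(\boldsymbol x),\boldsymbol v(\boldsymbol x))$ is injective. A transposition of unequal symbols changes the image to an adjacent vector.*

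*Proof.* The path $\boldsymbol s$ determines the binary subsequence, and $\boldsymbol v$ specifies where to insert the symbols $2,3,\dots,q-1$ in turn.

Suppose that symbols $a<b$ are transposed. If $b=1$, one prefix weight changes by one and $\boldsymbol v$ is unaffected. If $b\geqslant2$, only the coordinate of $\boldsymbol v$ belonging to this occurrence of $b$ changes, again by one. ∎

### 1.3 Prior work

The known bounds for fixed $q$ are
$$\frac{q}{2(q-1)}\frac{q^n}{n}\;\lesssim\;M_q^\star(n;1)\;\lesssim\;\frac{q}{q-1}\frac{q^n}{n}.\tag{1}$$
The right-hand side is the packing bound of [1, Section 4].

Binary codes correcting one bit-shift were studied by Levenshtein and Han Vinck [3], among others. One can also obtain them by applying a Hamming code to the prefix sums [4]. The best binary lower bound recorded in [1] is $2^n/n$, and it comes from the lattice codes of [2].

For general $q$, the left-hand side of (1) comes from work on the Kendall tau metric. Inversion vectors were used for permutation codes in [5,6] and for multipermutation codes in [7,8]. Proposition 1 is a minor variant of that embedding. Together with the Golomb–Welch codes [9], it gives a code containing at least a fraction $1/(2(n-n_0)+1)$ of any composition class with $n_0$ zeros [8, Corollary 1]. Summing over compositions yields (1). We know of no larger leading constant for any $q$.

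The same work settles the order of growth for any fixed number $t$ of errors. Corollary 2 of [8] gives density $\Omega(n^{-t})$ in each composition class, once its prime-power condition is removed by padding the inversion vector. This implies the estimate $\Theta(q^n/n^t)$ conjectured in [1]. What remains for fixed $t$ is therefore the leading constant.

Our construction borrows three further ideas. Locating an altered block through a Hamming code on the block parities is familiar from product constructions such as that of Phelps [10]. Choosing a prime field to suit the block length is due to Kabatyanskii and Panchenko [11]. Recursions in which a level fails only when two of its parts fail are standard in fault-tolerant computation; see Gács [12].

### 1.4 Notation and conventions

We write $a_n\lesssim b_n$ for $a_n\leqslant(1+o(1))b_n$, and $a_n\sim b_n$ when $a_n/b_n\to1$. Logarithms are to base $2$.

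We use two classical results. Hoeffding's inequality [13] states that if $X$ is a sum of at most $m$ independent variables, each confined to an interval of length one, then $\Pr[|X-\mathbb EX|>y]\leqslant2e^{-2y^2/m}$ for all $y>0$. Ingham's theorem [14] implies that $[y,y+y^{3/4}]$ contains a prime for all sufficiently large $y$.

## 2 Properties of colorings of paths

A coloring of $\mathcal P_L$ *separates at* $\boldsymbol u$ if it gives pairwise distinct colors to $\boldsymbol u$ and the paths adjacent to $\boldsymbol u$. Our goal is to separate at almost every path with at most $(1-\delta)L$ colors.

When $\ell$ divides $L$, we cut a path into consecutive *segments* of length $\ell$. We denote by $W_k(\boldsymbol u)$ the last coordinate of the $k$th segment minus its first coordinate.

**Proposition 2.**

(a) *There is a coloring $g$ of $\mathcal P_L$ with at most $L+2$ colors that separates at every path.*

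(b) *Let $\ell$ be an even divisor of $L$, and let $R\geqslant1$ be an integer. For each segment index $k$, there is a coloring $f_k$ of $\mathcal P_L$ with $L-\ell+2R+1$ colors that separates at every $\boldsymbol u$ with $W_k(\boldsymbol u)<R$.*

*Proof.* Suppose that labels $c(i,y)\in\{1,\dots,M\}$ are given for $1\leqslant i\leqslant L$ and $y\in\mathbb Z$. Choose functions $\psi_i\colon\mathbb Z\to\mathbb Z$ with $\psi_i(y)-\psi_i(y-1)=c(i,y)$, and color $\boldsymbol u$ by
$$\sum_{i=1}^L\psi_i(u_i)\pmod{2M+1}.$$
Raising coordinate $i$ to $y$ adds $c(i,y)$ to the color, and lowering it from $y$ subtracts $c(i,y)$. The coloring thus separates at $\boldsymbol u$ whenever the possible raises have distinct labels and the possible lowerings have distinct labels.

For (a), take $c(i,y)=\lceil i/2\rceil$. Raising $u_i$ requires $u_{i+1}-u_i=1$, whereas raising $u_{i+1}$ requires $u_{i+1}-u_i=0$. These two raises are never both possible, and the same holds for lowerings. The number of colors is $2\lceil L/2\rceil+1\leqslant L+2$.

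For (b), give the consecutive pairs of coordinates outside segment $k$ the labels $R+1,\dots,R+(L-\ell)/2$. The preceding argument applies to these pairs. Inside the segment, put $c(i,y)=1+(y\bmod R)$. Only the last coordinate equal to $y-1$ can be raised to $y$, so different raises have different values of $y$. These values lie among $W_k(\boldsymbol u)+1\leqslant R$ consecutive integers, and hence their labels differ. Lowerings are handled in the same way, since only the first coordinate equal to $y$ can be lowered from $y$. ∎

Part (b) saves colors when $R$ is somewhat less than $\ell/2$. We would like to choose $k$ according to the path, but separation may then fail wherever the choice changes. The following definition measures how rare it is to be near such a failure.

An *$(L,N)$-scheme*, where $2N\geqslant L+2$, consists of a coloring $f\colon\mathcal P_L\to\mathbb Z_N$ and a *margin* $D\colon\mathcal P_L\to\{0,1,2,\dots\}$ such that:

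1. $D(\boldsymbol u)$ depends only on the increments of $\boldsymbol u$;
2. the margins of adjacent paths differ by at most one;
3. $f$ separates at $\boldsymbol u$ whenever $D(\boldsymbol u)>0$.

The *risk* of the scheme is $Z=\mathbb E\,2^{-D(\boldsymbol u)}$, where the increments are independent uniform bits.

**Proposition 3.** *For some $\epsilon\in(0,1)$, there is an $(L,N)$-scheme with $N\leqslant(1-\epsilon)L$ and risk $Z\leqslant2^{-18}\epsilon^2$.*

*Proof.* Let $\lambda$ be a large even integer, and put
$$\Delta=\lambda^7,\quad r=\lambda^{13},\quad \ell=\lambda^{14},\quad L=\lambda^{15},\quad R=\frac\ell2-\Delta,\quad N=L-2\Delta+1.$$
With $\epsilon=\Delta/L=\lambda^{-8}$, we have $N\leqslant(1-\epsilon)L$ and $2N\geqslant L+2$. There are $\lambda$ segments, and Proposition 2(b) supplies colorings $f_1,\dots,f_\lambda$ with values in $\mathbb Z_N$.

We select the segment by a smoothed version of $W_k$, which makes near-ties much rarer. Let $A_k(\boldsymbol u)$ be the sum of the last $r$ coordinates of segment $k$ minus the sum of its first $r$ coordinates. Define the *scores*
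$$S_k=A_k+\theta_k,$$
where the offsets $\theta_k\in\{1,\dots,r\Delta\}$ will be fixed later. Set $f(\boldsymbol u)=f_k(\boldsymbol u)$, where $k$ is the first index of minimum score, and define
$$D=\max\Big\{0,\ \max_k\,\min\big\{R-W_k,\ \min_{l\ne k}(S_l-S_k-1)\big\}\Big\}.$$

Each of $R-W_k$ and $S_l-S_k-1$ depends only on the increments and changes by at most one between adjacent paths. This gives conditions 1 and 2. If $D(\boldsymbol u)>0$, then some $k$ satisfies $W_k<R$ and $S_l\geqslant S_k+2$ for all $l\ne k$. This index is the unique minimizer at $\boldsymbol u$ and at every adjacent path. Thus $f=f_k$ on all these paths, and condition 3 follows.

To bound the risk, choose the offsets independently and uniformly, independently of the increments. Consider the following three events.

- *Two scores differ by at most $\lambda$.* Conditioning on the path and on one of the two offsets shows that this has probability at most $\binom\lambda2(2\lambda+1)/(r\Delta)\leqslant\lambda^{-17}$.

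- *For some $k$, the variable $W_k-A_k/r$ differs from its mean $\mu$ by more than $\Delta$.* This variable is a combination of at most $2r$ increments with coefficients in $[0,1]$, and $\mu$ does not depend on $k$. By Hoeffding's inequality, the probability is at most $2\lambda e^{-\Delta^2/r}=2\lambda e^{-\lambda}$.

- *Every segment has $W_k>\ell/2-5\Delta$.* The $W_k$ are independent binomial variables with parameters $\ell-1$ and $1/2$, and $\Delta=\sqrt\ell$. By the central limit theorem, $\Pr[W_k\leqslant\ell/2-5\Delta]$ tends to a positive constant. The probability is therefore $e^{-\Omega(\lambda)}$.

Suppose that none of these events occurs. Let $k$ have minimum score, and let $l$ satisfy $W_l\leqslant\ell/2-5\Delta$. Since $A_k\leqslant A_l+r\Delta$,
$$W_k\leqslant \frac{A_k}r+\mu+\Delta\leqslant\frac{A_l}r+\mu+2\Delta\leqslant W_l+3\Delta\leqslant R-\Delta .$$
Moreover, every other score is at least $S_k+\lambda+1$. Hence $D\geqslant\lambda$.

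The risk, averaged over the offsets, is consequently at most $\lambda^{-17}+e^{-\Omega(\lambda)}=o(\epsilon^2)$. It remains to take $\lambda$ large enough and to fix offsets that do at least as well as the average. ∎

A long path contains many blocks of margin zero, so a scheme cannot simply be repeated. We instead reserve a small common set of color differences for the blocks of small margin. A failure can then occur only if two blocks need this set at once.

**Proposition 4.** *Suppose that there is an $(L,N)$-scheme with risk $Z$. Then, for every $m\geqslant3$, there is a $((2^m-4)L,\,2^mN)$-scheme with risk at most $32\cdot4^mZ^2$.*

*Proof.* Let $(f,D)$ be the given scheme, and put $K=2^m-4$. Choose a two-dimensional subspace $H\subset\mathbb F_2^m$ and two distinct nonzero vectors $\eta_1,\eta_2\in H$. List the vectors outside $H$ as $\alpha_1,\dots,\alpha_K$.

Since $2N\geqslant L+2$, we may regard the coloring $g$ of Proposition 2(a) as taking values in $\mathbb Z_N\times\{\eta_1,\eta_2\}$. Let $\sigma(\boldsymbol w)\in\{0,1\}$ be the parity of the sum of the coordinates of $\boldsymbol w$. Adjacent paths have opposite parities.

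Define $\Phi_k\colon\mathcal P_L\to\mathbb Z_N\times\mathbb F_2^m$ by
$$\Phi_k(\boldsymbol w)=\begin{cases}(f(\boldsymbol w),\ \sigma(\boldsymbol w)\alpha_k),&D(\boldsymbol w)\geqslant3,\\ (f(\boldsymbol w),\ 0),&D(\boldsymbol w)=2,\\ g(\boldsymbol w),&D(\boldsymbol w)\leqslant1.\end{cases}$$
These maps have two properties.

(i) *The map $\Phi_k$ separates at every $\boldsymbol w$.* Take two distinct paths, each equal or adjacent to $\boldsymbol w$. If both margins are at most $1$, then $g$ distinguishes them. If exactly one margin is at most $1$, the second components differ, because $\eta_1,\eta_2\notin\{0,\alpha_k\}$. If both margins are at least $2$, then $D(\boldsymbol w)\geqslant1$, and $f$ distinguishes them.

(ii) *If $\boldsymbol w'$ is adjacent to $\boldsymbol w$, the second component of $\Phi_k(\boldsymbol w')-\Phi_k(\boldsymbol w)$ lies in $H\cup\{\alpha_k\}$. It equals $\alpha_k$ when $D(\boldsymbol w)\geqslant4$.* Indeed, the two margins are either both at most $2$ or both at least $2$. The component lies in $H$ in the first case and in $\{0,\alpha_k\}$ in the second. If $D(\boldsymbol w)\geqslant4$, both margins are at least $3$, and the change of parity gives $\alpha_k$.

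Cut $\boldsymbol u\in\mathcal P_{KL}$ into blocks $\boldsymbol u^1,\dots,\boldsymbol u^K\in\mathcal P_L$, and set
$$f'(\boldsymbol u)=\sum_{k=1}^K\Phi_k(\boldsymbol u^k),\qquad D'(\boldsymbol u)=\max\Big\{0,\ \min_{k<l}\big(D(\boldsymbol u^k)+D(\boldsymbol u^l)\big)-6\Big\}.$$
After forming the sum, we relabel its $2^mN$ possible values by the elements of $\mathbb Z_{2^mN}$. The inequality $2\cdot2^mN\geqslant KL+2$ holds. Conditions 1 and 2 are inherited from $D$, since adjacent paths differ in only one block.

Suppose that $D'(\boldsymbol u)>0$, so that at most one block has margin at most $3$. By (i), every step away from $\boldsymbol u$ changes the color, and different steps within one block give different colors. By (ii), steps in blocks $k\ne l$ can give the same color only if the second components of both differences lie in $H$. Both blocks would then have margin at most $3$, which is excluded. This proves condition 3.

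Finally, the margins of different blocks are independent, so
$$\mathbb E\,2^{-D'}\leqslant2^6\sum_{k<l}\mathbb E\,2^{-D(\boldsymbol u^k)-D(\boldsymbol u^l)}=64\binom K2Z^2\leqslant32\cdot4^mZ^2.\qquad∎$$

We now iterate this construction. The risk falls doubly exponentially, while the relative losses in length form a convergent series.

**Lemma 1.** *There are a constant $\delta\in(0,1)$ and $(L_j,N_j)$-schemes, $j\geqslant0$, whose parameters and risks satisfy*
$$N_j\leqslant(1-\delta)L_j,\qquad Z_j\leqslant2^{-2^j},\qquad\log N_j=\Theta(j^2)\ \text{ as }j\to\infty.$$

*Proof.* Start from the scheme of Proposition 3, and choose $m$ with $16/\epsilon\leqslant2^m<32/\epsilon$. Obtain scheme $j+1$ from scheme $j$ by applying Proposition 4 with parameter $m+j$. The estimate for $\log N_j$ follows from $N_{j+1}=2^{m+j}N_j$.

Put $Y_j=128\cdot4^{m+j}Z_j$. Proposition 4 gives $Y_{j+1}\leqslant Y_j^2$, and $Y_0\leqslant2^{17}\epsilon^{-2}Z_0\leqslant1/2$. Hence $Z_j\leqslant Y_j\leqslant2^{-2^j}$.

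Since $\prod_{i\geqslant0}(1-4\cdot2^{-m-i})\geqslant1-8\cdot2^{-m}\geqslant1-\epsilon/2$, we also have
$$\frac{N_j}{L_j}\leqslant\frac{1-\epsilon}{1-\epsilon/2}\leqslant1-\frac\epsilon2 .$$
Thus $\delta=\epsilon/2$ is admissible. ∎

## 3 Bounds on codes correcting one transposition

We first convert the schemes of Lemma 1 into codes of every large length. We then determine the asymptotic size of the best binary checksum codes.

### 3.1 A lower bound above half the packing bound

**Theorem 1.** *There is an absolute constant $\delta\in(0,1)$ such that, for every fixed $q\geqslant2$, as $n\to\infty$,*
$$M_q^\star(n;1)\;\gtrsim\;\frac{q}{2(q-1-\delta)}\,\frac{q^n}{n}.$$
*In particular, $M_2^\star(n;1)\gtrsim\frac1{1-\delta}\frac{2^n}{n}$.*

*Proof.* Take the scheme $(f,D)$ of Lemma 1 with $j=\lceil\log(2\log n)\rceil$. Its parameters satisfy
$$Z\leqslant n^{-2},\qquad N\leqslant(1-\delta)L,\qquad L\leqslant2N,\qquad\log N=\Theta\big((\log\log n)^2\big).\tag{2}$$

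*Division into pieces.* Call a composition *typical* if its total number $n'$ of zeros and ones satisfies $|n'-2n/q|\leqslant n^{2/3}$. Fix such a composition.

Cut $\boldsymbol s(\boldsymbol x)$ into $\lfloor n'/L\rfloor$ blocks of length $L$, and color each block by $f$. Append the remaining coordinates to $\boldsymbol v(\boldsymbol x)$. Divide the resulting vector into groups of $\lfloor(N-1)/2\rfloor$ coordinates, the last of which may be shorter. Color a group $(y_1,y_2,\dots)$ by $\sum_i iy_i\bmod N$. This gives distinct colors to any vector and all vectors adjacent to it.

We refer to both blocks and groups as *pieces*. Their number is at most
$$\frac{(1-\delta)n'}N+\frac{n-n'+L}{\lfloor(N-1)/2\rfloor}+1.$$
By (2), it is bounded, for all typical compositions, by a single integer $K$ satisfying
$$KN\sim\frac{2(q-1-\delta)}q\,n.\tag{3}$$

*Choice of a field.* Put $b=\lfloor\log K/\log N\rfloor$. Relations (2) and (3) give $(\log N)/b\to0$ and $bN^{-1/4}\to0$. In particular,
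$$N\leqslant K^{1/b}\leqslant N^{1+1/b}\sim N.$$
By Ingham's theorem, there is a prime $p$ with $K^{1/b}\leqslant p\leqslant K^{1/b}(1+N^{-1/4})$. It satisfies
$$p\geqslant N,\qquad p^b\geqslant K,\qquad p^{b+1}\sim KN.\tag{4}$$

Choose distinct $\beta_1,\dots,\beta_K\in\mathbb F_p^b$. Let $c_k(\boldsymbol x)\in\{0,\dots,N-1\}$ be the color of piece $k$, and define
$$h(\boldsymbol x)=\sum_kc_k(\boldsymbol x)\,(1,\beta_k)\in\mathbb F_p^{\,b+1}.$$

*Error correction.* Suppose that every block of $\boldsymbol s(\boldsymbol z)$ has positive margin. We claim that $h$ is injective on $B(\boldsymbol z;1)$.

By Proposition 1, a string $\boldsymbol y\in B(\boldsymbol z;1)\setminus\{\boldsymbol z\}$ alters exactly one piece $k$, by a unit step. The coloring of that piece separates, so $h(\boldsymbol y)-h(\boldsymbol z)=c\,(1,\beta_k)$ with $c\ne0$. This nonzero vector determines $c$ and $k$, and hence the new color of piece $k$. The new color determines the step, and by Proposition 1 the step determines $\boldsymbol y$. The claim follows.

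Call $\boldsymbol x$ *good* if its composition is typical and every block of $\boldsymbol s(\boldsymbol x)$ has margin at least $2$. For a good string $\boldsymbol x$, the claim applies to every $\boldsymbol z\in B(\boldsymbol x;1)$. Consequently, if $\boldsymbol y\ne\boldsymbol x$ and $B(\boldsymbol x;1)\cap B(\boldsymbol y;1)\ne\varnothing$, then $h(\boldsymbol y)\ne h(\boldsymbol x)$.

For each typical composition, select the value of $h$ taken by the largest number of good strings, and keep those strings. The union of these sets is a code $\mathcal C$ correcting one transposition.

*Cardinality.* A uniformly random string has typical composition with probability $1-o(1)$. Conditionally on $n'$, its binary subsequence is uniform, so each block has margin at most $1$ with probability at most $2Z$. There are at most $n$ blocks, and $2nZ\to0$. Thus $(1-o(1))q^n$ strings are good, and $|\mathcal C|\gtrsim q^n/p^{b+1}$. The theorem follows from (3) and (4). ∎

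*Remark 1 (Size of the constant).* All steps of the construction are effective, but the parameters in Proposition 3 were chosen for ease of verification. The resulting $\delta$ is extremely small. The theorem rules out the left-hand side of (1) as the true asymptotics; it does not provide better codes at practical lengths. ◆

### 3.2 An upper bound for binary checksum codes

Let $s_0=0,s_1,\dots,s_n$ be the prefix weights of a binary string. We call $\mathcal C\subseteq\mathbb Z_2^n$ a *checksum code with window $k$* if, for each $w$, its codewords of weight $w$ are exactly the strings of that weight satisfying an equation
$$\sum_{i=0}^{n-k}\phi_i(s_i,s_{i+1},\dots,s_{i+k})=a\tag{5}$$
in a finite abelian group $\Gamma$. The group, the element $a$, and the maps $\phi_i\colon\mathbb Z^{k+1}\to\Gamma$ may depend arbitrarily on $n$ and $w$.

Window $k=1$ already covers all cosets of binary linear codes, as well as the codes obtained from them by the prefix-sum reduction of [1, Section 1.3]. It also covers lattice conditions $\sum_jp_j\gamma_j=a$, where $p_j$ is the position of the $j$th one and $\gamma_j\in\Gamma$. Indeed, a one in position $i$ contributes $i\gamma_{s_i}$.

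**Theorem 2.** *For every fixed $k\geqslant1$, the largest binary checksum code with window $k$ that corrects one transposition has size $(1+o(1))2^n/n$ as $n\to\infty$.*

*Proof.* The coloring of Proposition 2(a), applied to the prefix weights, has the form (5). Its largest class corrects one transposition and has at least $2^n/(n+2)$ elements.

For the converse, let $\mathcal C$ be any code as in the statement. Fix $\epsilon\in(0,1)$, and choose an integer $b$ with
$$\frac{b-\sqrt b-1}{b+k}>1-\epsilon.\tag{6}$$
All estimates below are uniform once $k,\epsilon,b$ are fixed.

*Reduction to a product.* Mark $\lfloor n/(b+k)\rfloor$ blocks of $b$ consecutive positions, each followed by $k$ unmarked positions. Partition $\mathbb Z_2^n$ into *cells* by fixing all unmarked bits and the weight $w_j$ of each block. A cell is a product $\prod_j\Omega_j$, where $\Omega_j$ consists of the strings of length $b$ and weight $w_j$. Within a cell, no term of (5) depends on two blocks. After a change of $a$, the equation therefore reads $\sum_jh_j(\boldsymbol x^j)=a$ for some maps $h_j\colon\Omega_j\to\Gamma$.

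Choose $\boldsymbol z_j\in\Omega_j$ beginning with as many copies of $01$ as possible. It admits at least $b-|2w_j-b|-1$ transpositions of unequal symbols. For a uniformly random string, these lower bounds are independent, and each has mean at least $b-\sqrt b-1$. By (6) and Hoeffding's inequality, the cells in which their sum is below $(1-\epsilon)n$ contain an exponentially small fraction of all strings.

Fix any other cell, and let $\rho$ be the fraction of its strings that belong to $\mathcal C$. It suffices to prove that
$$\rho\lesssim\frac1{(1-\epsilon)n}.\tag{7}$$
We may assume that $\rho\geqslant1/n$.

*Distinct differences.* Call two blocks $j\ne l$ a *deficient pair* if some element of $\Omega_j\times\Omega_l$ occurs in no codeword of the cell. If there are $r$ disjoint deficient pairs, then $\rho\leqslant(1-4^{-b})^r$, so $r=\mathcal O(\log n)$. Remove the blocks of a maximal family of disjoint deficient pairs. The remaining set $J$ of blocks contains no deficient pair.

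For each $j\in J$ and each $\boldsymbol y\in B(\boldsymbol z_j;1)\setminus\{\boldsymbol z_j\}$, form the difference $h_j(\boldsymbol z_j)-h_j(\boldsymbol y)$. We claim that these differences are distinct. Suppose that $(j,\boldsymbol y)\ne(l,\boldsymbol y')$ give the same value.

If $j\ne l$, some codeword has $(\boldsymbol y,\boldsymbol z_l)$ in these two blocks. Replacing this pair by $(\boldsymbol z_j,\boldsymbol y')$ preserves the checksum and gives another codeword. Both codewords are one transposition away from the string with $(\boldsymbol z_j,\boldsymbol z_l)$ in these blocks, a contradiction. If $j=l$, we reach the same contradiction by taking a codeword with $\boldsymbol y$ in block $j$ and replacing $\boldsymbol y$ by $\boldsymbol y'$.

The differences thus form a set $T\subseteq\Gamma$ with $|T|\geqslant(1-\epsilon)n-\mathcal O(\log n)$.

*Distribution of the checksum.* Let $\nu$ be the distribution of $\sum_jh_j(\boldsymbol x^j)$ for a uniform element of the cell, so that $\nu(a)=\rho$. For a character $\chi$ of $\Gamma$, put
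$$\hat\nu(\chi)=\prod_j\mathbb E\,\chi(h_j(\boldsymbol x^j)),\qquad F(\chi)=\sum_{\gamma\in T}|1-\chi(\gamma)|^2 .$$
If $X,X'$ are independent copies of a random complex number of modulus one, then $|\mathbb EX|^2=1-\frac12\mathbb E|X-X'|^2$. Apply this identity to each factor with $j\in J$, keeping only the ordered pairs $(\boldsymbol z_j,\boldsymbol y)$ and $(\boldsymbol y,\boldsymbol z_j)$ used above. Each pair has probability at least $4^{-b}$, and we obtain
$$|\hat\nu(\chi)|\leqslant e^{-cF(\chi)},\qquad c=4^{-b}/2 .$$
Fourier inversion and the Cauchy–Schwarz inequality now give
$$\sum_{\gamma\in T}|\nu(a+\gamma)-\nu(a)|\leqslant\mathbb E_\chi\Big[e^{-cF(\chi)}\sqrt{|T|\,F(\chi)}\Big],\tag{8}$$
where $\chi$ is a uniformly random character.

Orthogonality gives $\mathbb E_\chi|\sum_{\gamma\in T}\chi(\gamma)|^2=|T|$. If $F(\chi)\leqslant|T|$, then $|\sum_{\gamma\in T}\chi(\gamma)|\geqslant|T|/2$, so this event has probability at most $4/|T|$. Since $e^{-cF}\sqrt F$ is bounded, these characters contribute $\mathcal O(|T|^{-1/2})$ to (8). The other characters contribute at most $2|T|e^{-c|T|}$, because $F\leqslant4|T|$.

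The right-hand side of (8) is therefore $o(1)$, and
$$|T|\,\rho\leqslant\sum_{\gamma\in T}\nu(a+\gamma)+o(1)\leqslant1+o(1).$$
This proves (7). Summing over the cells and letting $\epsilon\to0$ completes the proof. ∎

*Remark 2 (Source of the gain).* A typical binary string admits only about $n/2$ effective transpositions. The proof above shows that a checksum with a fixed window must nevertheless provide about $n$ distinct differences, because any one block may be nearly alternating. The construction of Section 2 escapes this argument because the choice of the coloring, and the treatment of failures of that choice, involve windows of unbounded length. ◆

## 4 Conclusion and further work

We have shown that, over every fixed alphabet, optimal codes correcting one adjacent transposition exceed half the packing bound of [1] by a constant factor. In the binary case, half the packing bound is exactly the asymptotic limit of checksum codes with a fixed window. Linear codes and lattice codes are therefore asymptotically suboptimal for the binary single bit-shift channel.

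The true leading constant remains open. In particular, we do not know whether the packing bound is asymptotically attainable for any $q$. Our relative gain is of order $1/q$, because the construction acts on only two symbols, and it would be interesting to obtain a gain independent of $q$. Finally, Proposition 4 relies on the fact that only one block is altered, so an extension to two or more transpositions requires a further idea.
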